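# Sketch Tomography from a Single Measurement Basis: Recovering Generic Matrix Product States from Bitstrings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a generic complex matrix product state (MPS) on $n$ qubits can be reconstructed from computational-basis samples alone. The reconstruction is up to complex conjugation and diagonal phase gates, which act on single qubits and on two end blocks of logarithmic length. Ambiguities of this kind are unavoidable. For independent complex Gaussian tensors of any bond dimension $D\ge2$, with $n$ at least a constant multiple of $\log (D/\delta)$, our procedure reaches error $\varepsilon$ with probability $1-\delta$ using $\mathrm{poly}(n,D,1/\delta)\,\varepsilon^{-2}$ samples and time. For fixed $D$, a polynomial bound also holds for a Gaussian perturbation of any MPS, with cost polynomial in the inverse size of the perturbation. For these states, bitstrings reveal the entanglement spectrum of every cut outside the end blocks. Two more global settings determine the whole reduced state outside the end blocks, and no two fixed product bases do so.

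**Keywords:** Quantum state tomography, Matrix product state, Phase retrieval, Born machine

## 1 Introduction

The simplest measurement of an $n$-qubit state $\psi$ reads out every qubit in the computational basis. It returns bitstrings with law $P(x)=|\psi(x)|^2$, and for an unstructured state it says nothing about phases. Tomography schemes for matrix product states therefore rotate the qubits before readout [1, 2, 3]. The sketch tomography procedure of Tang, Chen, Khoo and Ying [1] uses random Pauli measurements to estimate a tensor train for the density matrix. Its guarantee depends on condition numbers of the sketches, which are taken as given.

We show that for a generic MPS the rotations are almost entirely unnecessary. Each tensor component in [1] is built from an MPS tensor and its complex conjugate, so the tensor train has rank $D^2$. The procedure of [1] does not use this product structure. The same structure is present in the diagonal $P$, and for generic complex tensors $P$ already has the full rank $D^2$. We sketch $P$ and then separate the state from its conjugate by local linear algebra.

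We first prove a guarantee under explicit nondegeneracy conditions. We then prove that random states satisfy these conditions with polynomial constants, even when $D$ grows exponentially with $n$ at a small enough rate. The main difficulty is that the $D^2$ directions of a bond must be resolved by only $O(\log (nD))$ qubits, and hence by very few independent random matrices. Losing a factor $\mathrm{poly}(D)$ per qubit would give only a quasi-polynomial bound.

The closest earlier idea is due to Steffens, Riofrío, Hübener and Eisert [4], building on [5]. They reconstruct translation-invariant continuous MPS from correlation functions, and they also diagonalize a matrix similar to the Kronecker product of a tensor with its conjugate. We know of no earlier finite-sample guarantee for recovering a generic MPS from one basis, even for fixed $D$. Appendix A discusses related work.

Our results assume a pure state and generic complex tensors. They do not cover real or symmetric tensors, such as the ground states studied numerically in [1]. We have not optimized the polynomial exponents.

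## 2 Procedure

Fix a bond dimension $D\ge2$ and a window length $L$ with $n\ge 2L+2$, and put $m=n-L$. The first $L$ and last $L$ qubits form the *end blocks*, with configurations $u$ and $w$. The sites $L<k\le m$ form the *bulk*. We write
$$
\psi(u,x,w)=l(u)\,A_{L+1}^{x_{L+1}}\cdots A_m^{x_m}\,r(w), \tag{1}
$$
with row vectors $l(u)$, column vectors $r(w)$, and $D\times D$ matrices $A_k^0,A_k^1$.

Let $\mathcal U_L$ be the group of diagonal unitaries that factor over the two end blocks and the individual bulk qubits. Neither $\mathcal U_L$ nor conjugation changes $P$. We therefore measure the error between unit vectors by
$$
d_L(\hat\psi,\psi)=\min_{U\in\mathcal U_L}\ \min_{\psi'\in\{\psi,\overline\psi\}}\|\hat\psi-U\psi'\|.
$$

The two matrices at a site can generically be diagonalized together:
$$
A_k^0=F_kG_k,\qquad A_k^1=F_k\Lambda_kG_k,\qquad \Lambda_k=\mathrm{diag}(\lambda_{k,1},\dots,\lambda_{k,D}). \tag{2}
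$$
Define the *links* $C_k=G_kF_{k+1}$ for $L<k<m$. At the ends, put $C_L(u,\cdot)=l(u)F_{L+1}$ and $C_m(\cdot,w)=G_mr(w)$. Then
$$
\psi(u,x,w)=C_L(u,\cdot)\,\Lambda_{L+1}^{x_{L+1}}\,C_{L+1}\cdots C_{m-1}\,\Lambda_m^{x_m}\,C_m(\cdot,w), \tag{3}
$$
where the superscripts on $\Lambda_k$ are powers.

Write $M^\sharp=M\otimes\overline M$. For $C_L$ and $C_m$, this operation is applied to each row and each column, respectively. Replacing every matrix in (3) by its $\sharp$ gives a tensor train for $P$, whose bond index is a pair $(i,j)$.

Sketching recovers this tensor train up to a change of basis on each bond. Diagonalizing at each site reduces that freedom to diagonal matrices. We then *keep only the indices $(i,1)$*. Up to a constant, the restricted tensor train equals $\psi\,\overline\varphi$, where
$$
\varphi(u,x,w)=C_L(u,1)\Big(\prod_k\lambda_{k,1}^{x_k}\Big)C_m(1,w).
$$
This is a product over the end blocks and the bulk sites, and its modulus can be read off from the indices $(1,1)$. Dividing by $|\varphi|$ leaves $U\psi$ for some $U\in\mathcal U_L$.

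It remains to recognize the indices $(i,1)$ among $D^2$ unlabeled eigenvalues. At each site, a multiplicative relation among the eigenvalues leaves two candidate sets, $\{(i,1)\}$ and $\{(1,i)\}$. Inconsistent choices at neighboring sites give a link of rank one, so a rank test aligns the whole chain. The one remaining choice is between $\psi$ and $\overline\psi$. Appendix C gives the full algorithm.

### 2.1 Performance guarantee

**Theorem 1 (Informal version of the upper bound).** *Suppose that the marginals of $P$ on windows around each bond have rank $D^2$, and that the factorizations (2) are nondegenerate. Let $\kappa$ bound the associated condition numbers, as in Definition 1. Then $\kappa^{O(1)}n^2\varepsilon^{-2}\log(n/\delta)$ bitstrings suffice to compute $\hat\psi$ with $d_L(\hat\psi,\psi)\le\varepsilon$, with probability at least $1-\delta$.*

The formal version is Theorem 6 in Appendix D. Our main result removes the conditioning assumption for random states. A *Ginibre matrix* is a $D\times D$ matrix with independent complex Gaussian entries of mean $0$ and variance $1/D$.

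**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2)$ and $\psi(x)\propto e_1^{T}K_1^{x_1}\cdots K_n^{x_n}e_1$. In each case below, Algorithm 1 outputs $\hat\psi$ with $d_L(\hat\psi,\psi)\le\varepsilon$, with probability at least $1-\delta$ over the tensors and the samples.*

*(a) Gaussian states. Let $D\ge2$, let the $K_k^s$ be independent Ginibre matrices, and let $n\ge c_0\log(D/\delta)$ for an absolute constant $c_0$. For a suitable $L=O(\log(nD/\delta))$ depending only on $n,D,\delta$, the number of samples and the running time are $(nD/\delta)^{O(1)}\varepsilon^{-2}$.*

*(b) Perturbed states. Fix $D\ge2$, and let $L=\lceil2\log_2D\rceil$ and $n\ge2L+2$. Let $K_k^s$ be an arbitrary matrix of norm at most one plus $\sigma$ times an independent Ginibre matrix, where $0<\sigma\le1$. The number of samples and the running time are $(n/\sigma\delta)^{O_D(1)}\varepsilon^{-2}$.*

After padding with zeros, every MPS of bond dimension at most $D$ can serve as the center in (b). The proof, in Appendix E, also shows that Algorithm 1 run on exact marginals has zero error for Lebesgue-almost every choice of tensors, with $L$ as in (b).

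### 2.2 Information-theoretical limits

Both the ambiguities and a genericity hypothesis are needed. Appendix F proves the following.

**Proposition 3.**

*(a) Let $\psi$ have bond dimension at most $D$, and let $U\in\mathcal U_{L_0}$ with $L_0=\lfloor\log_2D\rfloor+1\le n/2$. Then $U\psi$ and $U\overline\psi$ have bond dimension at most $D$ and the same distribution $P$.*

*(b) There are two MPS of bond dimension at most two with the same $P$ whose half-chain entropies differ by one bit.*

*(c) For any two fixed product bases, a Gaussian state almost surely has a twin of the same bond dimension with identical statistics in both bases and a different reduced state on every qubit.*

Thus the end blocks in Theorem 2(b) are within a factor of two of the shortest possible.

## 3 Consequences

### 3.1 Entanglement and Born machines

**Corollary 4.** *Under the hypotheses of Theorem 1 or 2, and with the stated probability, the following hold.*

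*(a) For every set of qubits that does not split an end block, the reduced states of $\hat\psi$ and $\psi$ have spectra within $2\varepsilon$ in $\ell_1$ distance.*

*(b) The distribution $|\hat\psi|^2$ is within $\varepsilon$ of $P$ in total variation.*

*Proof.* Each $U\in\mathcal U_L$ factors across such a bipartition, so $U\psi$ and $U\overline\psi$ have the same reduced spectra as $\psi$. The trace distance between two pure states is at most their Euclidean distance. Partial traces, measurements, and passing to ordered spectra do not increase it. ∎

The output has bond dimension $D$ at each cut $L\le k\le m$, so its entanglement spectrum there is computable in polynomial time. Part (b) trains an MPS Born machine [6] without likelihood optimization, with each end block stored as one site.

### 3.2 Tomography with three settings

**Corollary 5.** *In either case of Theorem 2, suppose that we also receive samples with every qubit measured in the $X$ basis, and samples with every qubit measured in the $Y$ basis. Then the reduced state of the entire bulk can be learned to trace distance $\varepsilon$, with sample and time bounds of the same form.*

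The proof is in Appendix F. These three settings need no addressing of individual qubits. By Proposition 3(c), three is the smallest possible number of fixed product bases.

## 4 Conclusion

For a generic complex MPS, one measurement basis determines the state up to conjugation and phase gates on single qubits and logarithmic end blocks. For Gaussian tensors the reconstruction is polynomial in both the length and the bond dimension. Natural next questions are the treatment of real and symmetric tensors, a polynomial dependence on $D$ for perturbed states, and an extension to two dimensions.

## Appendix A Literature review

**Tomography of matrix product states.** Cramer et al. [2] gave efficient schemes based on local unitaries or local marginals. Baumgratz et al. [3] reconstructed matrix product operators from marginals, and Fanizza et al. [7] proved trace-norm guarantees for spectral reconstruction. Sketch tomography [1] builds its linear systems from classical shadows [8]. These methods use informationally complete measurements on each window. The guarantees in [1, 7] depend on singular values of the sketches, as does our Theorem 1. Recent work on proper agnostic learning of MPS [9] assumes access to quantum copies.

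**Reconstruction from few settings.** Besides [4, 5], Gomez, Yelin and Najafi [10] found numerically that Born machines trained on two Pauli bases can reconstruct pure states. The rank bound $D^2$ for Born distributions is standard [11].

**Spectral learning and random tensors.** The first step of our algorithm is the spectral method for hidden Markov models [12], in the tensor train form of [1, 13]. The second is the matrix pencil method of tensor decomposition [14]. Transfer operators of Gaussian MPS were studied in [15]. Our bound on eigenvectors follows the pseudospectral argument of [16]. To our knowledge, the restriction to the indices $(i,1)$, the rank test, and Proposition 7 are new.

## Appendix B Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $s_j$ for the $j$-th largest singular value, and $\mathrm{ev}_j$ for the $j$-th largest eigenvalue of a Hermitian matrix. The projector onto a subspace $V$ is $\Pi_V$. We put $N=D^2$ and identify $\mathbb C^N$ with $D\times D$ matrices, so that $K^\sharp Y=KYK^\dagger$. The letter $c$ denotes positive absolute constants. Running time counts arithmetic operations.

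We use four published facts.

**(F1)** [17] If $q$ is a nonzero real polynomial of degree at most $d$ and $g$ is a standard Gaussian vector in $\mathbb R^p$, then $\Pr(|q(g)|\le t\|q\|_{L^2})=O(d\,t^{1/d})$. Expanding $q$ in Hermite polynomials bounds $|q(y)|$ in terms of $\|q\|_{L^2}$. Hence, for any point $y$ with $q(y)\ne0$,
$$
\Pr\big(|q(g)|\le t|q(y)|\big)=O_d\big(p(1+\|y\|)\,t^{1/d}\big). \tag{4}
$$

**(F2)** [18; see 19 for the complex form] The $j$-th smallest singular value of a Ginibre matrix is below $tj/D$ with probability at most $(O(t))^{2j^2}$.

**(F3)** [20] A function of a Haar unitary in $U(D)$ that is $1$-Lipschitz in the Frobenius norm has variance $O(1/D)$.

**(F4)** [21] For independent Ginibre matrices, the eigenvalues of $(K^0)^{-1}K^1$ form a determinantal process with a positive semidefinite kernel and intensity $D/(\pi(1+|z|^2)^2)$.

## Appendix C Details for the procedure

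For $L\le k\le m$, let $Z_k(u,w)$ be the probability that the $L$ sites ending at $k$ read $u$ and the next $L$ sites read $w$. For $L<k\le m$, let $H_k^s(u,w)$ be the probability that site $k$ reads $s$, the preceding $L$ sites read $u$, and the following $L$ sites read $w$. Hats denote empirical frequencies.

**Algorithm 1.** The input is $D$, $L$, and $B$ bitstrings.

1. Let $U_k,V_k$ contain the top $N$ left and right singular vectors of $\hat Z_k$. Put $z_k=U_k^T\hat Z_kV_k$ and $h_k^s=U_{k-1}^T\hat H_k^sV_k$.
2. For each bulk site, diagonalize $(h_k^0)^{-1}h_k^1$. Let $Y_k$ have its unit eigenvectors as columns, indexed by the eigenvalues. Put $X_k=h_k^0Y_k$ and $W_k=Y_k^{-1}$. At the ends, put $W_L=\hat Z_LV_L$ and $X_{m+1}=U_m^T\hat Z_m$. Form $O_k=W_kz_k^{-1}X_{k+1}$ for $L\le k\le m$.
3. At each bulk site, let $\mu_*$ be the eigenvalue of largest modulus. For each of the two eigenvalues $\nu$ next in modulus, form a candidate set: the $D$ eigenvalues $\mu$ for which $\mu\overline\nu/\mu_*$ is closest to the spectrum.
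4. Let $S_{L+1}$ be either candidate. Given $S_k$, let $S_{k+1}$ be the candidate for which the submatrix $O_k(S_k,S_{k+1})$ has the larger second singular value.
5. Put $\hat\Lambda_k=\mathrm{diag}(\mu/|\mu_*|^{1/2})_{\mu\in S_k}$, and $\hat C_k=O_k(S_k,S_{k+1})$ for $L<k<m$. At the ends, put
$$
\hat C_L(u,\cdot)=\frac{O_L(u,S_{L+1})}{|O_L(u,\mu_*)|^{1/2}},\qquad
\hat C_m(\cdot,w)=\frac{O_m(S_m,w)}{|O_m(\mu_*,w)|^{1/2}}.
$$
6. Output the normalized state (3) built from the $\hat C_k$ and $\hat\Lambda_k$.

## Appendix D Proof of the upper bound

### D.1 Assumptions

A representation (1) is *canonical* if
$$
\sum_u\|l(u)\|^2=1,\qquad \sum_sA_k^sA_k^{s\dagger}=I,\qquad \sum_wr(w)r(w)^\dagger=I.
$$

**Definition 1.** Let $\kappa\ge\max(D,2^L)$. A state is *$\kappa$-regular* if it has a canonical representation with the following properties.

- **(R1)** $s_N(Z_k)\ge1/\kappa$ for $L\le k\le m$.
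- **(R2)** Every bulk site has a factorization (2) in which $F_k,\Lambda_k,G_k$ and their inverses have norm at most $\kappa$.
- **(R3)** At every bulk site, the numbers $\lambda_i\overline{\lambda_j\lambda_a}$, indexed by $i$ and the multiset $\{j,a\}$, are at mutual distance at least $1/\kappa$.
- **(R4)** Every entry of every link $C_L,\dots,C_m$ has modulus at least $1/\kappa$.

**Theorem 6 (Formal version of Theorem 1).** *Let $\psi$ be $\kappa$-regular and $\varepsilon,\delta\in(0,1/2)$. With $B=\kappa^{O(1)}n^2\varepsilon^{-2}\log(n/\delta)$ bitstrings, Algorithm 1 outputs $\hat\psi$ with $d_L(\hat\psi,\psi)\le\varepsilon$ with probability at least $1-\delta$. Its running time is $nB\kappa^{O(1)}$.*

The rest of this appendix proves Theorem 6.

### D.2 Error bound on the sketches

An empirical distribution from $B$ samples has expected $\ell_2$ error at most $B^{-1/2}$. Changing one sample changes this error by at most $\sqrt2/B$. By McDiarmid's inequality and a union bound, all $\hat Z_k,\hat H_k^s$ have Frobenius error at most
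$$
\eta=O\big(\sqrt{\log(n/\delta)/B}\big)
$$
with probability $1-\delta$. We work on this event, and assume that $\eta$ is below a sufficiently large power of $1/\kappa$.

Write $M\approx M'$ when $\|M-M'\|\le\kappa^{O(1)}\eta$. Call an invertible matrix *tame* when it and its inverse have norm $\kappa^{O(1)}$. The relation $\approx$ survives a bounded number of products of matrices of norm $\kappa^{O(1)}$ and inversions of tame matrices. Each quantity below uses only a bounded number of these operations. Numerical errors of size $\eta$ in the matrix decompositions can be absorbed in the same way.

Summing the tensor train for $P$ over the sites outside a window gives
$$
Z_k=\mathcal L_k\mathcal R_k,\qquad H_k^s=\mathcal L_{k-1}(A_k^s)^\sharp\mathcal R_k,
$$
with $\mathcal L_k\in\mathbb C^{2^L\times N}$ and $\mathcal R_k\in\mathbb C^{N\times2^L}$. Their rows and columns are sums of $v^\sharp$ over the left and right partial products $v$ in (1). Canonical form therefore gives $\|\mathcal L_k\|\le1$ and $\|\mathcal R_k\|\le D$.

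Put $\mathbf L_k=U_k^T\mathcal L_k$ and $\mathbf R_k=\mathcal R_kV_k$. Then
$$
z_k\approx\mathbf L_k\mathbf R_k,\qquad h_k^s\approx\mathbf L_{k-1}F_k^\sharp(\Lambda_k^\sharp)^sG_k^\sharp\mathbf R_k. \tag{5}
$$
By (R1), $s_N(\mathbf L_k\mathbf R_k)\ge1/\kappa-2\eta$. Hence $\mathbf L_k$ and $\mathbf R_k$ are tame.

### D.3 Error bound on the tensor components

**Diagonalization.** Fix a site and drop its index. By (5),
$$
(h^0)^{-1}h^1\approx(G^\sharp\mathbf R)^{-1}\Lambda^\sharp(G^\sharp\mathbf R).
$$
Multiplying by $\overline{\lambda_1}$ and using (R3), we see that the diagonal entries $\lambda_i\overline{\lambda_j}$ of $\Lambda^\sharp$ are $\kappa^{-2}$-separated.

Suppose a diagonal matrix with gap $\gamma$ is perturbed by $E$, with $\|E\|<\gamma/4$. By the Bauer–Fike theorem and continuity, exactly one eigenvalue lies within $\|E\|$ of each diagonal entry. The eigenvalue equation shows that the other coordinates of its unit eigenvector have norm at most $2\|E\|/\gamma$.

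We may thus label the computed eigenvalues by pairs, so that $\mu_{ij}\approx\lambda_i\overline{\lambda_j}$ and $Y_k\approx(G_k^\sharp\mathbf R_k)^{-1}\Delta_k$ for a tame diagonal matrix $\Delta_k$. It follows that
$$
X_k\approx\mathbf L_{k-1}F_k^\sharp\Delta_k,\qquad W_k\approx\Delta_k^{-1}G_k^\sharp\mathbf R_k.
$$
At the ends, $W_L\approx\mathcal L_L\mathbf R_L$ and $X_{m+1}\approx\mathbf L_m\mathcal R_m$. The rows of $\mathcal L_L$ are $l(u)^\sharp$, and the columns of $\mathcal R_m$ are $r(w)^\sharp$. With $\Delta_L=\Delta_{m+1}=I$, we obtain
$$
O_k\approx\Delta_k^{-1}C_k^\sharp\Delta_{k+1}\qquad(L\le k\le m). \tag{6}
$$

**Candidate sets.** Order the $\lambda_i$ by decreasing modulus. Their moduli are $\kappa^{-O(1)}$-separated, because the numbers $|\lambda_i|^2$ are. Thus $\mu_*=\mu_{11}$, and the two choices of $\nu$ are $\mu_{21}$ and $\mu_{12}$.

For $\nu=\mu_{21}$ we have
$$
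\mu_{ij}\overline\nu/\mu_*\approx\lambda_i\overline{\lambda_j\lambda_2}\,/\,\overline{\lambda_1}.
$$
If $j=1$, this is $\lambda_i\overline{\lambda_2}$, which is an eigenvalue. If $j\ne1$, then $\{j,2\}\ne\{b,1\}$ for all $b$. By (R3), the right side is then at distance at least $\kappa^{-2}$ from every $\lambda_a\overline{\lambda_b}$. So the candidate set is exactly $\{(i,1)\}$. By symmetry, the other candidate is $\{(1,i)\}$.

**Alignment.** Exchanging the two candidates at all sites amounts to replacing $\psi$ by $\overline\psi$. We may therefore assume $S_{L+1}=\{(i,1)\}$. Suppose inductively that $S_k=\{(i,1)\}$. Up to tame diagonal factors and the error in (6), the two submatrices in step 4 have entries
$$
C_k(i,a)\,\overline{C_k(1,1)}\qquad\text{and}\qquad C_k(i,1)\,\overline{C_k(1,a)}.
$$
The first is tame by (R2) and (R4). The second has rank one. Since $D\ge2$, step 4 selects the first.

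**Components.** Let $d_k$ be the restriction of $\Delta_k$ to $S_k$, and let $d_L=d_{m+1}=I$. Equation (6) and (R4) give scalars $t_k$ with $|t_k|^{\pm1}\le\kappa^{O(1)}$ such that the matrices $\check C_k=t_kd_k\hat C_kd_{k+1}^{-1}$ satisfy
$$
\check C_k\approx C_k\quad(L<k<m),\qquad
\check C_L(u,\cdot)\approx e^{-i\arg C_L(u,1)}C_L(u,\cdot),
$$
$$
\check C_m(\cdot,w)\approx e^{-i\arg C_m(1,w)}C_m(\cdot,w).
$$
Also $\hat\Lambda_k\approx e^{-i\arg\lambda_{k,1}}\Lambda_k$.

### D.4 Global error bound

The $d_k$ commute with the $\hat\Lambda_k$. Replacing each $\hat C_k$ by $\check C_k$ therefore changes the unnormalized output only by a scalar.

For $L<k<m$, write $\check C_k=G_kN_kF_{k+1}$ with $N_k\approx I$, and put $N_m=I$. The rescaled output is an MPS with bulk tensors $F_k\hat\Lambda_k^sG_kN_k$ and end tensors $\check C_LF_{L+1}^{-1}$ and $G_m^{-1}\check C_m$. These are within $\eta'=\kappa^{O(1)}\eta$ of the canonical tensors of $U\psi$, for some $U\in\mathcal U_L$.

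A canonical MPS is a composition of at most $n$ isometries. Perturbing each by $\eta'$ changes the vector by at most $(1+\eta')^n-1$, and normalization at most doubles this error. Taking $\eta=\varepsilon/(n\kappa^{O(1)})$ gives the sample bound. All matrices have size $\kappa^{O(1)}$, which gives the time bound. ∎

## Appendix E Proof of Theorem 2

### E.1 Reduction to local estimates

For a string $w$ on an interval, let $K_w$ be the product of the corresponding matrices. The right environments are defined by
$$
E_n=e_1e_1^T,\qquad E_{k-1}=\sum_sK_k^sE_kK_k^{s\dagger},\qquad \tilde E_k=E_k/\mathrm{tr}E_k.
$$
The *right frame* at bond $k$ is the $N\times2^L$ matrix with columns $K_w\tilde E_{k+L}K_w^\dagger$, where $w$ ranges over strings on sites $k+1,\dots,k+L$. The *left frame* is defined in the same way for the reversed chain with transposed matrices. In each frame, the environment is independent of the window.

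Call the tensors *$\theta$-good*, where $\theta\ge\max(D,2^L)$, if the following hold.

- **(G1)** $\sum_w\|K_w\|_F^2\le\theta$ on every interval of at most $2L$ sites.
- **(G2)** Both frames at every bond $L\le k\le m$ have $s_N\ge1/\theta$.
- **(G3)** Conditions (R2)–(R4) hold with constant $\theta$ for the representation given by $K_k^s$, $e_1^TK_u$ and $K_we_1$. Here the columns of $G_k^{-1}$ are unit vectors.

**Lemma 1.** *If the tensors are $\theta$-good, then $\psi$ is $\theta^{O(1)}$-regular.*

*Proof.* The matrix $Z_k$ is the transposed left frame times the right frame, divided by a normalizing constant. That constant is at most $\theta$ by (G1). Hence $s_N(Z_k)\ge\theta^{-3}$.

Next, $E_k$ is proportional to $E'=\sum_wK_w\tilde E_{k+L}K_w^\dagger$, and $\mathrm{tr}E'\le\theta$. For a unit vector $v$, the number $v^\dagger E'v$ is the $\ell_1$ norm of the inner products of $vv^\dagger$ with the columns of the frame. By (G2), it is at least $1/\theta$. Thus $\tilde E_k\succeq\theta^{-2}I$.

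A canonical representation has bulk tensors
$$
A_k^s=E_{k-1}^{-1/2}K_k^sE_k^{1/2}=\beta_k\tilde E_{k-1}^{-1/2}K_k^s\tilde E_k^{1/2},\qquad
\beta_k^{-2}=\sum_s\mathrm{tr}(K_k^s\tilde E_kK_k^{s\dagger}).
$$
By (G1) and (G3), $\beta_k^{\pm1}\le\theta^{O(1)}$. This change of representation preserves the eigenvalues, and it multiplies $F_k,G_k$ by matrices of norm and inverse norm $\theta^{O(1)}$. It multiplies each link by a positive scalar. That scalar is $\beta_{k+1}$ for an interior link. At the ends, normalization contributes a factor of at least $\theta^{-1/2}$, by (G1). So (R2)–(R4) follow from (G3). ∎

### E.2 Estimates at a single site

**Lemma 2.** *For independent Ginibre matrices and any $D\ge2$, conditions (G1) and (G3) hold with $\theta=(2^LnD/\delta)^{O(1)}$ with probability at least $1-\delta$.*

*Proof.* There are at most $n(2^LD)^{O(1)}$ quantities to bound. It suffices to show that each exceeds $t$ with probability at most $(2^LD)^{O(1)}t^{-c}$.

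*Norms.* On an interval of length $j$, $\mathbb E\sum_w\|K_w\|_F^2=2^jD$. Fact (F2) bounds the inverses of $K^0$ and $K^1$. This controls $M=(K^0)^{-1}K^1$ and $M^{-1}$, and hence $\Lambda^{\pm1}$.

*Eigenvectors.* Almost surely $M$ has simple spectrum. Near $\lambda_i$, the norm of $(z-M)^{-1}$ is asymptotic to the norm of the $i$-th row of $G$ divided by $|z-\lambda_i|$. As $t\to0$, the set $\{z:s_D(z-M)\le t\}$ therefore has area $\pi t^2(\|G\|_F^2+o(1))$.

Let $\mathcal E$ be the event that $\|K^0\|,\|M\|\le R$, where $R\ge1$. On $\mathcal E$, for $t\le 1$, this set lies in the disc of radius $R+1$, and its points satisfy $s_D(zK^0-K^1)\le Rt$. For fixed $z$, the matrix $zK^0-K^1$ is $\sqrt{1+|z|^2}$ times a Ginibre matrix. By (F2), the last inequality has probability $O(D^2R^2t^2)$. Fubini's theorem and Fatou's lemma give
$$
\mathbb E\big[1_{\mathcal E}\|G\|_F^2\big]=O(D^2R^4).
$$
Since $\|G^{-1}\|\le\sqrt D$ and $F=K^0G^{-1}$, this handles (R2).

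*Separation.* Each difference in (R3) is one of finitely many nonzero polynomials in at most six distinct eigenvalues and their conjugates. By (F4) and Hadamard's inequality, the joint intensity of these eigenvalues is at most the product of their intensities. The density $1/(\pi(1+|z|^2)^2)$ is that of a ratio of two independent complex Gaussians. Clearing denominators and applying (F1) shows that the expected number of differences smaller than $1/t$ is $O(D^6t^{-c})$.

*Links.* Multiplying both matrices at site $k+1$ on the left by a Haar unitary preserves their law and rotates $F_{k+1}$. An entry of $C_k$, for $L\le k<m$, is therefore the product of a row vector and an independent isotropic column vector. The same holds for $C_m$, because $K_we_1$ is isotropic. Such a product is below $1/t$ times the product of the norms with probability at most $D/t^2$.

The norms of the rows of $G$ and the columns of $F$ are bounded below by the previous estimates. At the ends,
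$$
\mathbb E\|e_1^TK_u\|^{-2}=\mathbb E\|K_we_1\|^{-2}=(D/(D-1))^L\le2^L.
$$
This proves (R4). ∎

### E.3 Frames for growing bond dimension

**Proposition 7.** *There is an absolute constant $D_0$ with the following property. For $D\ge D_0$ and $\delta\in(0,1/2)$, there is $L=O(\log(D/\delta))$ such that, for every fixed $E\succeq0$ of trace one and independent Ginibre matrices,*
$$
s_N\big((K_wEK_w^\dagger)_{w\in\{0,1\}^L}\big)\ge(\delta/D)^{O(1)}
$$
*with probability at least $1-\delta$.*

Adding one site changes the Gram operator of the frame on $\mathbb C^N$ by the order-preserving random map
$$
\Phi(Q)=T_0QT_0^\dagger+T_1QT_1^\dagger,\qquad T_s=(K^s)^\sharp.
$$
We follow how many eigenvalues are large, using two lemmas. In both, $V\subset\mathbb C^N$ is a fixed subspace of dimension $j\ge1$.

**Lemma 3 (Slow step).** *Let $\xi=\max\{1,\ 1/\mathrm{ev}_{\min(j+1,N)}(\Phi(\Pi_V))\}$. Then $\mathbb E\,\xi^\alpha\le D^{O(1)}$ for an absolute $\alpha>0$.*

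*Proof.* With $a=s_D(K^0)^4$, we have $T_0\Pi_VT_0^\dagger\succeq a\Pi_{T_0V}$. Together with (F2), this settles the case $j=N$.

Otherwise, choose unit vectors $Y\in V$ and $Z\perp T_0V$, independently of $K^1$, and put $b=|\langle Z,T_1Y\rangle|$. Wick's formula gives
$$
\mathbb E[b^2\mid K^0]=D^{-2}\big(|\mathrm{tr}Z|^2|\mathrm{tr}Y|^2+1\big)\ge D^{-2}.
$$
Let $v=v_0+v_1Z$ be a unit vector with $v_0\in T_0V$, and put $f^2=\langle v,\Phi(\Pi_V)v\rangle$. Then $\|v_0\|\le f/\sqrt a$ and $|\langle T_1Y,v\rangle|\le f$. Hence $b|v_1|\le f+\|K^1\|^2f/\sqrt a$. Since $\|v_0\|+|v_1|\ge1$, the min–max principle gives
$$
\mathrm{ev}_{j+1}(\Phi(\Pi_V))^{-1/2}\le a^{-1/2}+b^{-1}\big(1+\|K^1\|^2a^{-1/2}\big).
$$
By (F2), and by (F1) applied to $b^2$, each of $a^{-1}$, $b^{-1}$ and $\|K^1\|$ has a moment of fixed positive order bounded by $D^{O(1)}$. Hölder's inequality finishes the proof. ∎

**Lemma 4 (Fast step).** *Let $h=\min(j,N-j)\ge100$ and $q=h/N$. Define*
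$$
(j^+,\ell)=\begin{cases}\big(\lceil1.2j\rceil,\ c\big),&j\le N/2,\\[2pt]
\big(N-\max\{99,\lfloor1.2h\sqrt q\rfloor\},\ cq^8\big),&j>N/2,\end{cases}
$$
*for a small absolute $c$. Then $\mathrm{ev}_{j^+}(\Phi(\Pi_V))\ge\ell$ with probability $1-O(D^{-1/3})$.*

*Proof.* We show that each $T_s$ shrinks few directions of $V$, and then that the two images overlap little.

*Shrinking.* Fix $s$. Let $Q$ project onto the right singular vectors of the $i$ smallest singular values of $K^s$, and let $\tau$ be the next singular value. Then
$$
T_s^\dagger T_s\succeq\tau^4\big(I-Q\otimes I-I\otimes\overline Q\big).
$$
The compression of $T_s^\dagger T_s$ to $V$ thus has at most
$$
\zeta=2\,\mathrm{tr}\,\Pi_V(Q\otimes I+I\otimes\overline Q)
$$
eigenvalues below $\tau^4/2$.

If $j\le N/2$, take $i=\lfloor D/200\rfloor$. The projector $Q$ is Haar distributed, so $\mathbb E\zeta\le j/50$. The ratio $\zeta/j$ is an $8$-Lipschitz function of the underlying unitary. By (F3), $\zeta\le h/20$ with probability $1-O(1/D)$. By (F2), $\tau\ge c$ except with probability $O(D^{-1/3})$.

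If $j>N/2$, take $i=\lfloor h/(80D)\rfloor$. Then $\zeta\le4iD\le h/20$. Apply (F2) with index $i+1>qD/80$ and $t=cq$. It gives $\tau\ge cq^2$ except with probability $\min(q,2^{-qD/80})=O(D^{-1/3})$.

In both cases, after reducing the constant in $\ell$, we have
$$
T_s\Pi_VT_s^\dagger\succeq20\ell\,\Pi_{V_s}, \tag{7}
$$
where $V_s$ is spanned by the top $j-\lfloor h/20\rfloor$ eigenvectors of the left side.

*Overlap.* Write $K^1=\Omega K'$, with $K'$ Ginibre and $\Omega$ an independent Haar unitary, and condition on $K^0,K'$. Then $V_1$ is the image of a fixed subspace under $\Omega^\sharp$.

Let $W_s=V_s$ if $j\le N/2$, and $W_s=V_s^\perp$ otherwise. Their common dimension $h_0$ lies in $[0.95h,h]$ in the first case and in $[h,1.05h]$ in the second. Put $q_0=h_0/N\le0.525$.

Choose subspaces $W_s^\circ\subset W_s$ of dimension $h_0-1$ consisting of traceless matrices, with $W_1^\circ$ again the image of a fixed subspace under $\Omega^\sharp$. Let $\phi=\mathrm{tr}\,\Pi_{W_0^\circ}\Pi_{W_1^\circ}$. The action of $U(D)$ on traceless matrices is irreducible, so
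$$
\mathbb E\phi=(h_0-1)^2/(N-1)\le h_0q_0.
$$
Moreover, $\phi/h_0$ is $4$-Lipschitz in $\Omega$. By Markov's inequality, and by Chebyshev's inequality with (F3),
$$
\Pr\big(\phi>0.9\,h_0\sqrt{q_0}\big)=O\big(\min\{\sqrt{q_0},\ 1/(Dq_0)\}\big)=O(D^{-1/3}).
$$
Passing from $W_s^\circ$ to $W_s$ changes the product of the projectors by a matrix of rank at most two. Outside the exceptional event, the number $g$ of principal angles $\vartheta$ between $W_0$ and $W_1$ with $\cos^2\vartheta>0.9$ therefore satisfies
$$
g\le2+h_0\sqrt{q_0}.
$$

The nonzero eigenvalues of $\Pi_{W_0}+\Pi_{W_1}$ are the nonzero numbers among $1\pm\cos\vartheta$. If $j\le N/2$, at least $2h_0-g\ge1.22j-2\ge1.2j$ of them are at least $1/20$. If $j>N/2$, then $\Pi_{V_0}+\Pi_{V_1}=2I-\Pi_{W_0}-\Pi_{W_1}$ has at most
$$
g\le2+1.08h\sqrt q\le\max\{99,\ 1.2h\sqrt q\}
$$
eigenvalues below $1/20$. Combining these counts with (7) proves the lemma. ∎

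*Proof of Proposition 7.* Define a schedule of dimensions from $1$ to $N$. It moves from $j$ to $j+1$ when $\min(j,N-j)<100$, and to $j^+$ otherwise. There are at most $200$ slow stages, and $J=O(\log D)$ stages in total.

The product of the losses $\ell$ over all fast stages is $D^{-O(1)}$. This is immediate for the stages with $j\le N/2$. For consecutive fast stages with $j>N/2$, we have
$$
1.44\,q_{\rm next}\le(1.44\,q)^{3/2},\qquad 1.44\,q\le0.72.
$$
The numbers $\log(1/(1.44q))$ thus grow geometrically and end below $\log N$. Their sum is $O(\log D)$, as required.

Take $L=J+f$, with $f$ chosen below. Start from the rank-one Gram operator of $E$, whose eigenvalue is $\|E\|_F^2\ge1/D$, and add sites one at a time. At each step, apply the two lemmas to the top $j$-dimensional eigenspace, where $j$ is the current dimension. This eigenspace is independent of the new site. We update $j$ and a lower bound on $\mathrm{ev}_j$ as follows.

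- At a slow stage, advance and divide the bound by $\xi$.
- At a fast stage where the conclusion of Lemma 4 holds, advance and multiply the bound by $\ell$.
- If a fast stage fails, or if $j=N$ already, keep $j$ and divide the bound by $\xi$.

For $D\ge D_0$, each failure has conditional probability at most $D^{-1/4}/2$. The probability of $f$ or more failures is therefore at most
$$
2^L(D^{-1/4}/2)^f=2^JD^{-f/4}.
$$
Choose $f=O(\log(D/\delta)/\log D)$ so that this is at most $\delta/2$. Then $2^L$ and $D^f$ are both $(D/\delta)^{O(1)}$.

With fewer than $f$ failures, we reach $j=N$, and at most $f+200$ steps are charged a factor $\xi$. For any fixed set of at most $f+200$ steps, Lemma 3 and successive conditioning give $\mathbb E\prod\xi^\alpha\le D^{O(f+200)}$. Apply Markov's inequality and a union bound over the at most $2^L$ such sets. With probability $1-\delta/2$, all these products are at most $(D/\delta)^{O(1)}$. Together with the bound on $\prod\ell$, this proves the proposition. ∎

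### E.4 Perturbed states with fixed bond dimension

**Lemma 5.** *In the setting of Theorem 2(b), the tensors are $(n/\sigma\delta)^{O_D(1)}$-good with probability at least $1-\delta$.*

*Proof.* Conditions (G1) and (G3) are conjunctions of $O_D(n)$ conditions, of $O_D(1)$ types, each involving at most $2L$ consecutive sites. For one such condition, the least admissible $\theta$ is a semialgebraic function of the tensor entries. By Lemma 2, it is finite almost everywhere.

A semialgebraic function satisfies a polynomial identity $\sum_{i\le d}q_i(K)\theta^i=0$, where $d\ge1$ and $q_d$ is a nonzero polynomial [22]. Cauchy's bound on roots gives
$$
\theta\le1+\max_i|q_i(K)|/|q_d(K)|.
$$
Gaussian moments bound the numerator. Inequality (4), applied at a fixed point where $q_d\ne0$, bounds the denominator from below. In standardized Gaussian coordinates that point has norm $O_D(1/\sigma)$. A union bound proves (G1) and (G3).

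For (G2), condition on the environment $E$, and let $v$ be its top unit eigenvector. The determinant of the frame's Gram operator is a polynomial of degree $O_D(1)$ in the window tensors. We exhibit a point where it is bounded away from zero.

Fix $y_1,\dots,y_D$ such that the $N$ numbers $y_a\overline{y_b}$ are distinct. At the $j$-th site of the window, take $K^0=I$ and $K^1=\mathrm{diag}(y_a^{2^{j-1}})_a$. Multiply both matrices of the last site on the right by $\mathbf 1v^\dagger$, where $\mathbf 1$ is the all-ones vector. Then
$$
(K_wEK_w^\dagger)_{ab}=(v^\dagger Ev)\,(y_a\overline{y_b})^{\sum_jw_j2^{j-1}}.
$$
This frame is a Vandermonde matrix with $2^L\ge N$ columns, multiplied by a scalar of size at least $1/D$. Its Gram determinant is bounded below by a constant depending only on $D$.

By (4), all the random Gram determinants are at least $(\sigma\delta/n)^{O_D(1)}$ with the required probability. The frames have norm at most $\theta$ by (G1), so their smallest singular values obey a bound of the same form. ∎

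### E.5 Completion of the proof

Theorem 2(b) follows from Lemma 5, Lemma 1 and Theorem 6. Letting $\delta\to0$ in Lemma 5 shows that almost every choice of tensors is regular for some finite $\kappa$. Appendix D with $\eta=0$ then gives exact recovery.

For Theorem 2(a) with $D<D_0$, use part (b) with center zero and $\sigma=1$. For $D\ge D_0$, apply Proposition 7 to each frame, with failure probability $\delta/(8n)$, conditioning on its environment. Transposition preserves the Ginibre law, so this also covers the left frames. We obtain $L=O(\log(nD/\delta))$, and $n\ge2L+2$ if $c_0$ is large enough. Lemma 2 supplies (G1) and (G3). Lemma 1 gives $\kappa=(nD/\delta)^{O(1)}$, and Theorem 6 finishes the proof. ∎

## Appendix F Proofs of the limits and of Corollary 5

*Proof of Proposition 3.* (a) Diagonal unitaries and conjugation preserve $P$. A cut inside an end block has at most $\lfloor\log_2D\rfloor$ qubits on one side, so its Schmidt rank is at most $D$. Across every other cut, $U$ factors and preserves the Schmidt rank.

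(b) The state $|+\rangle^{\otimes n}$ and the cluster state on a line both give the uniform distribution. Their half-chain entropies are zero and one bit.

(c) Rotate each qubit so that both of its measurement axes lie in the $xz$-plane. In this frame, complex conjugation fixes all the measurement projectors, preserves the bond dimension, and reverses every $\langle\sigma_k^Y\rangle$. The numerator of $\langle\sigma_k^Y\rangle$ is a polynomial in the tensor entries. A suitable product state shows that this polynomial is nonzero, so it almost surely does not vanish. ∎

*Proof of Corollary 5.* Put $\sigma_k^+=\sigma_k^X+i\sigma_k^Y$. For neighboring bulk sites, define
$$
p_k=\langle\sigma_k^+\rangle,\qquad \chi_k=\langle\sigma_k^+\sigma_{k+1}^+\rangle,\qquad
\Gamma_k=\mathrm{Im}(p_kp_{k+1})\,\mathrm{Im}(p_kp_{k+1}\overline{\chi_k}).
$$
The two new settings estimate every $p_k$, as well as
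$$
\mathrm{Re}\,\chi_k=\langle\sigma^X_k\sigma^X_{k+1}\rangle-\langle\sigma^Y_k\sigma^Y_{k+1}\rangle.
$$

We first bound $\Gamma_k$ away from zero. It is a homogeneous polynomial of degree five in the two-site density matrix. Condition on the two trace-normalized environments, and evaluate this polynomial on the unnormalized density matrix, whose trace is at most $\theta$ by (G1). The result has degree $20$ in the tensors of the two sites.

Since $D\ge2$, there are tensors of bounded norm with $K_k^sK_{k+1}^t=\phi_{st}\,ab^\dagger$, where
$$
(\phi_{00},\phi_{01},\phi_{10},\phi_{11})=(1,1,1,2i),
$$
and $a,b$ are unit vectors on which the respective environments have weight at least $1/D$. The unnormalized density matrix at this point is $\phi\phi^\dagger$ times a scalar of size at least $D^{-2}$. For $\phi\phi^\dagger$ we have $p_k=p_{k+1}=2+4i$ and $\chi_k=8i$, so $\Gamma_k\ne0$.

By (4) and a union bound, all $|\Gamma_k|$ are at least some $\gamma\le 1$ with probability $1-\delta$. Here $1/\gamma$ is polynomial in the same parameters as in Theorem 2. Since $|\Gamma_k|\le2|p_kp_{k+1}|^2$, every bulk site has $|p_k|\ge\sqrt{\gamma/2}$.

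Run Algorithm 1 and estimate the expectations above, all to accuracy $\varepsilon'=c\,\varepsilon\gamma^2/n$. Apply single-qubit phase gates to $\hat\psi$ so that the arguments of its $p_k$ match the estimates. Do the same for its conjugate. The end-block unitaries disappear in the partial trace. One of the two candidates is therefore within $O(n\varepsilon'/\sqrt\gamma)$ of the true bulk state.

The other candidate is equally close to the conjugate of the bulk state, rephased to have the true values $p_k$. For that state, $\chi_k$ is replaced by $\chi_k'=\overline{\chi_k}\,e^{2i\arg(p_kp_{k+1})}$, and
$$
|\mathrm{Re}\,\chi_k-\mathrm{Re}\,\chi_k'|=\frac{2|\Gamma_k|}{|p_kp_{k+1}|^2}\ge2\gamma.
$$
The estimate of $\mathrm{Re}\,\chi_{L+1}$ thus identifies the correct candidate. Rescaling $\delta$ by a constant completes the proof. ∎
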